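\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lmin}{\mathsf{L}_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}

\begin{document}

\title{A Short Proof of an Inner Bound for Authentication over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shared key lets a receiver detect forged transmissions, at some cost in communication rate.
Perazzone, Graves, Yu and Blum gave an inner bound on the trade-off among message rate, key rate and the exponent of the average forgery probability.
Their setting is a single transmission of a uniform message over finite discrete memoryless channels, with an adversary who observes a noisy copy of the transmission and can replace the receiver's observation at will.
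We give a short, self-contained proof of their bound.
An entropy identity limits the adversary's chance of guessing the codeword of a keyless superposition code, and one exponential-moment estimate shows that a random tag turns this limit into authentication.
The proof also shows that one of the four constraints in the bound can be omitted.
\end{abstract}

\section{Introduction}

A receiver on an open medium has to decide whether what it hears came from the intended sender.
A secret key makes this possible even against an adversary of unlimited computing power.
For noiseless channels, Simmons~\cite{simmons} showed that a key of $n\kappa$ bits cannot push the probability of deception below $2^{-n\kappa/2}$, and Maurer~\cite{maurer} placed bounds of this kind within hypothesis testing.

Noise in the adversary's observation allows more to be done with the same key.
Lai, El Gamal and Poor~\cite{lai} used wire-tap codes to hide a key of fixed length, and Gungor and Koksal~\cite{gungor} derived error exponents that cover keys of positive rate.
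Perazzone, Graves, Yu and Blum~\cite{pgyb} then combined the strategies of Lai et al.\ and Simmons.
Their main result~\cite[Theorem~6]{pgyb} is an inner bound on the achievable triples of message rate $r$, type~I error exponent $\alpha$ and key rate $\kappa$.
Its proof passes through two keyed random codes, each with its own concentration analysis.

Our contribution is a shorter proof of that theorem, in the same model: finite memoryless channels, one transmission, uniform message and key, average error criteria, and a noiseless link from the adversary to the receiver.
The proof keeps the key out of the channel code.
Take any keyless code with $N$ indices, and let $\gamma$ be the probability that the adversary guesses the transmitted index.
If $T$ divides $N$, we show that the code can carry $N/T$ messages, using $RT$ keys for any integer $R\ge1$, with forgery probability at most
\[
\frac{\log e}{T}+\frac{\gamma\log N}{R}.
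\]
It remains to bound $\gamma$ for an ordinary superposition code.
This is a strong converse estimate, and it holds for every such codebook whose words are typical.
We therefore need no type counting, no concentration of the channel codebook, and no Fourier--Motzkin elimination.
The only outside facts used are the inequalities of Chebyshev and Jensen and the elementary properties of entropy.

\section{Notation, Model, and Metrics}

\subsection{Notation}

All alphabets are finite, logarithms are to base two, and $|a|^+=\max(a,0)$.
We write $\mcf P(\mcf Y|\mcf X)$ for the set of channels from $\mcf X$ to $\mcf Y$, $t\rho$ for the channel $\rho$ followed by $t$, and $t^{\otimes n}$ for the memoryless extension of $t$.
The conditional divergence is
\[
\msf D(\nu\|Q|p)=\sum_{u,z}p(u)\nu(z|u)\log\frac{\nu(z|u)}{Q(z|u)}.
\]
As in~\cite{pgyb}, $\sigma\in\mcf P(\mcf U\gg\mcf W)$ means that $\sigma$ is a channel from $\mcf W$ to $\mcf U$ whose input is a function of its output.
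We call this function $w$, define it arbitrarily on outputs that never occur, and apply it to sequences letter by letter.

\subsection{Model}

The model is the discrete memoryless adversarial substitution channel DM-ASC$(t,q,1)$ of~\cite{pgyb}.
Alice holds a message $M\in\mcf M$ and shares a key $K\in\mcf K$ with Bob.
The two are independent and uniform.
She sends $X^n$, drawn from an encoder $f\in\mcf P(\mcf X^n|\mcf M,\mcf K)$.
The adversary, Gr\'{\i}ma, knows the code and observes the output $Z^n$ of $q^{\otimes n}$.

If Gr\'{\i}ma stays silent, Bob receives the output $Y^n$ of $t^{\otimes n}$.
If he attacks, Bob instead receives a sequence drawn from a channel $\psi\in\mcf P(\mcf Y^n|\mcf Z^n)$ of Gr\'{\i}ma's choosing.
Bob's decoder $\varphi\in\mcf P(\mcf M\cup\{\mathbf{!}\}|\mcf Y^n,\mcf K)$ returns a message or the alarm $\mathbf{!}$.

\subsection{Performance Metrics}

Let $M^*$ be Bob's output.
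The message error and the type~I error of the code $(f,\varphi)$ are
\begin{align*}
\varepsilon_{f,\varphi}&=\Pr(M^*\ne M)&&\text{with no attack},\\
\omega_{f,\varphi}&=\max_\psi\Pr(M^*\notin\{M,\mathbf{!}\})&&\text{under attack }\psi.
\end{align*}

\begin{define}
An $(r,\alpha,\kappa,\epsilon,n)$ \emph{average authentication} (AA) code has block-length $n$ and satisfies $|\mcf M|\ge2^{nr}$, $|\mcf K|\le2^{n\kappa}$, $\varepsilon_{f,\varphi}<\epsilon$ and $\omega_{f,\varphi}<2^{-n\alpha}$.
The region $\mcf C_A(t,q,1)$ consists of the non-negative triples $(r,\alpha,\kappa)$ for which there are $(r_n,\alpha_n,\kappa_n,\epsilon_n,n)$-AA codes with $(r_n,\alpha_n,\kappa_n,\epsilon_n)\to(r,\alpha,\kappa,0)$.
\end{define}

We also need a metric for codes that use no key.

\begin{define}
A \emph{keyless code} of size $N$ consists of an $N$-element index set $\mcf J$, an encoder $f_0\in\mcf P(\mcf X^n|\mcf J)$ and a decoder $d:\mcf Y^n\to\mcf J$.
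When a uniform index $J$ is sent, its \emph{error probability} is $\varepsilon_0=\Pr(d(Y^n)\ne J)$ and its \emph{guessing probability} is
\[
\gamma=\sum_{z^n}\max_{j}\,p_{J,Z^n}(j,z^n).
\]
\end{define}

\section{Background}

We recall how the bound was first proved, and then the sources of the tools that we use.

\subsection{Lai's and Simmons' Strategies}

In Lai's strategy~\cite{lai}, the key travels as the confidential part of a wire-tap codeword and Bob compares it with his own copy.
In Simmons' strategy~\cite{simmons}, the key selects the subset of transmissions that Bob will accept.

The proof in~\cite{pgyb} applies these in turn.
It first places the key in the satellite index of a constant-composition code of the kind used for broadcasting confidential messages~\cite{ck}.
For every $z^n$ and every conditional type, it estimates the number of compatible codewords, both in total and per key~\cite[Theorem~4]{pgyb}.
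It then adds a second key that selects random subsets of messages, and counts the subsets containing each message and each pair~\cite[Theorem~5]{pgyb}.
The auxiliary rates are removed by Fourier--Motzkin elimination.
We use neither intermediate theorem.

The same authors later combined the two strategies again to obtain an improved bound that allows several rounds~\cite{part1}, and they determined the region under a different, ``typical'' metric~\cite{part2}.
Those extensions are outside the scope of this paper.

\subsection{Wegman and Carter's Strategy}

Our tag is a keyed hash of the message plus a one-time pad.
This construction is due to Wegman and Carter~\cite{wc}, and its analysis through differences of hash values appears in Krawczyk~\cite{krawczyk}.
Hashing was combined with wire-tap coding by Chen, Jiang and Qin~\cite{cjq}.
An adversary's uncertainty about the message also underlies weak manipulation detection codes under leakage~\cite{lsw}.
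We take the hash to be a random table and bound the best forgery by the standard exponential-moment estimate for a maximum~\cite[Section~2.5]{blm}.
Related min-entropy guarantees for hashing are given in~\cite{pb}.

\subsection{Guessing Exponents}

The exponent of correct decoding above capacity was determined by Dueck and K\"orner~\cite{dk}.
Chan~\cite{chan} and Merhav~\cite{merhav} studied a wire-tapper's probability of guessing the secret.
We need a Dueck--K\"orner bound for Cover's superposition codes~\cite{cover}, and we derive it by conditioning on a correct guess.
This change of measure is a known route to strong converses; see Tyagi and Watanabe~\cite{tw} and Hamad, Wigger and Sarkiss~\cite{hws}.
What we add to these tools is the reduction of the bound of~\cite{pgyb} to the single quantity $\gamma$.

\section{Authentication Capacity Region}

Fix finite sets $\mcf U,\mcf W$, a distribution $\tau$ on $\mcf W$, and channels $\sigma\in\mcf P(\mcf U\gg\mcf W)$ and $\rho\in\mcf P(\mcf X|\mcf U)$.
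Let $W\sim\tau$, and generate $U$, $X$, $Y$ successively through $\sigma$, $\rho$, $t$.
Then $W=w(U)$.
Put
\[
A=I(W;Y),\quad B=I(U;Y|W),\quad C=I(U;Y),
\]
so that $C=A+B$.
In~\cite{pgyb} these three quantities are written $\msf I(t\rho\sigma,\tau)$, $\msf I(t\rho,\sigma|\tau)$ and $\msf I(t\rho,\sigma\tau)$.

For $\nu\in\mcf P(\mcf Z|\mcf U)$, let $I_\nu$ denote mutual information when $Z$ is generated from $U$ through $\nu$.
The exponent in~\cite{pgyb} is $\Lmin=\min_\nu\msf L(\nu)$, where
\begin{multline*}
\msf L(\nu)=\msf D(\nu\|q\rho|p_U)\\
+\bigl|B-I_\nu(U;Z|W)+|A-I_\nu(W;Z)|^+\bigr|^+ .
\end{multline*}
Since $|a+|b|^+|^+=\max\{0,a,a+b\}$, the chain rule gives
\begin{multline}\label{eq:L}
\msf L(\nu)=\msf D(\nu\|q\rho|p_U)\\
+\max\{0,\;B-I_\nu(U;Z|W),\;C-I_\nu(U;Z)\}.
\end{multline}

Our first theorem gives $\Lmin$ a meaning that does not involve a key.

\begin{theorem}\label{thm:channel}
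Let $\delta=n^{-1/4}$, and let $N=N_n$ be integers with
\begin{equation}\label{eq:N}
2^{n(C-2\delta)}\le N\le 2\cdot2^{n(C-2\delta)}+1 .
\end{equation}
There are keyless codes of block-length $n$ and size $N$ with $\varepsilon_0\to0$ and $\gamma\le2^{-n\Lmin+o(n)}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:channel}.
\end{IEEEproof}

The second theorem adds the key.
It holds at every block-length and assumes nothing about the structure of the code.

\begin{theorem}\label{thm:tag}
Consider a keyless code of size $N$, error probability $\varepsilon_0$ and guessing probability $\gamma$.
For all positive integers $R$ and $T$ with $T$ dividing $N$, there is a code $(f,\varphi)$ of the same block-length with $|\mcf M|=N/T$, $|\mcf K|=RT$, $\varepsilon_{f,\varphi}\le\varepsilon_0$ and
\begin{equation}\label{eq:tag}
\omega_{f,\varphi}\le\frac{\log e}{T}+\frac{\gamma\log N}{R}.
\end{equation}
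\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tag}.
\end{IEEEproof}

Taking $N\approx2^{nC}$, $T\approx2^{n\alpha}$ and $R\approx2^{n(\kappa-\alpha)}$ yields the inner bound.

\begin{theorem}\label{thm:main}
For every DM-ASC$(t,q,1)$ and every $\rho,\sigma,\tau$ as above, $\mcf C_A(t,q,1)$ contains all non-negative triples $(r,\alpha,\kappa)$ such that
\begin{equation}\label{eq:region}
\begin{aligned}
r+\alpha&\le I(U;Y),\\
2\alpha-\kappa&\le\min_{\nu\in\mcf P(\mcf Z|\mcf U)}\msf L(\nu),\\
\alpha-\kappa&\le0 .
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The region of~\cite[Theorem~6]{pgyb} is defined by~\eqref{eq:region} together with the further constraint $2\alpha-\kappa\le I(U;Y|W)$, so Theorem~\ref{thm:main} implies it in full.
That constraint arises from fitting a key into the satellite index, which our code does not do.
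We make no claim that omitting it enlarges the union over all $\rho,\sigma,\tau$.
Theorem~\ref{thm:main} also contains the region of~\cite[Theorem~4]{pgyb}, because $\alpha\le\kappa$ and $\alpha\le\Lmin$ imply $2\alpha-\kappa\le\Lmin$.

Each line of~\eqref{eq:region} has a direct reading.
The message and the tag share one channel code.
The hash key, of rate $\kappa-\alpha$, makes up the amount by which $\Lmin$ falls short of $\alpha$.
The pad uses key at rate $\alpha$.

\section{Examples}

In this section $U=X$ and $W$ is constant.

\subsection{Two Extreme Adversaries}

If $q$ is noiseless, then $\nu=q$ shows that $\Lmin=0$.
The region is $r+\alpha\le I(X;Y)$, $\alpha\le\kappa/2$, which is Simmons' trade-off.
It corresponds to $R=T$ and the trivial bound $\gamma\le1$ in~\eqref{eq:tag}.

If the output of $q$ is independent of its input, then $\msf D(\nu\|q|p_X)\ge I_\nu(X;Z)$ for all $\nu$, so $\Lmin\ge C$.
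The region is $r+\alpha\le I(X;Y)$, $\alpha\le\kappa$.
Here $\gamma=1/N$, and a single public hash function ($R=1$) suffices.

\subsection{Binary Symmetric Channels}

Let $t$ and $q$ have crossover probabilities $\lambda_t,\lambda_q\in(0,1/2]$, and let $X$ be uniform.
By~\eqref{eq:L}, $\msf L(\nu)$ is the larger of $\msf D(\nu\|q|p_X)$ and $C-\EE_\nu\log q(Z|X)-H_\nu(Z)$.
Both are convex in $\nu$ and unchanged when input and output are complemented, so a symmetric $\nu$ attains the minimum.
With $h_2$ and $d_2$ the binary entropy and divergence,
\[
\Lmin=\min_{0\le\lambda\le1}\Bigl(d_2(\lambda\|\lambda_q)+|h_2(\lambda)-h_2(\lambda_t)|^+\Bigr).
\]
This is positive exactly when $\lambda_q>\lambda_t$.

\onecolumn
\appendix

\subsection{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

\subsubsection{Code construction}~\\
Split the $N$ indices into $N_0=\lceil N/N_1\rceil$ groups of size at most $N_1=\lceil2^{n(B-2\delta)}\rceil$.
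By~\eqref{eq:N}, $N_0\le2\cdot2^{nA}+2\le4\cdot2^{nA}$.
Independently for each group, draw a center from $\tau^{\otimes n}$.
Then, independently for each index $j$, draw a codeword $u^n(j)$ by passing its group's center through $\sigma^{\otimes n}$.
The map $w$ sends each codeword to its center.

To send $j$, Alice passes $u^n(j)$ through $\rho^{\otimes n}$.
Say that $u^n$ \emph{fits} $y^n$ if
\[
p_{Y|U}^{\otimes n}(y^n|u^n)>\max\Bigl\{2^{n(C-\delta)}\,p_Y^{\otimes n}(y^n),\;\;2^{n(B-\delta)}\,p_{Y|W}^{\otimes n}\bigl(y^n|w(u^n)\bigr)\Bigr\}.
\]
The decoder $d$ returns the first index whose codeword fits $y^n$, and an arbitrary fixed index if there is none.

\subsubsection{Message error analysis}~\\
Average over the codebook.
For the transmitted codeword, the two log-likelihood ratios in the test are sums of $n$ bounded i.i.d.\ terms with means $C$ and $B$.
By Chebyshev's inequality, this codeword fails to fit with probability $O(1/(n\delta^2))=O(n^{-1/2})$.

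A codeword from another group is independent of $Y^n\sim p_Y^{\otimes n}$, so it fits with probability at most
\[
\sum_{u^n\text{ fits }y^n}p_U^{\otimes n}(u^n)\,p_Y^{\otimes n}(y^n)
\le2^{-n(C-\delta)}\sum_{u^n,y^n}p_U^{\otimes n}(u^n)\,p_{Y|U}^{\otimes n}(y^n|u^n)=2^{-n(C-\delta)}.
\]
Another codeword from the same group is independent of $Y^n$ given the center.
The same calculation, conditioned on the center, shows that it fits with probability at most $2^{-n(B-\delta)}$.
Hence some wrong codeword fits with probability at most
\[
(N-1)2^{-n(C-\delta)}+(N_1-1)2^{-n(B-\delta)}\le3\cdot2^{-n\delta}.
\]

Call a word \emph{typical} if each letter $u$ occurs in it with frequency within $\delta$ of $p_U(u)$.
By Chebyshev's inequality, a codeword is atypical with probability $O(n^{-1/2})$.
So there is a codebook whose error probability and fraction of atypical words add up to $O(n^{-1/2})$.
For large $n$ it contains a typical word.
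Overwrite every atypical codeword with that word, and keep the decoder.
The resulting code has $\varepsilon_0=O(n^{-1/2})$, all its codewords are typical, and they have at most $4\cdot2^{nA}$ images under $w$.

\subsubsection{Guessing analysis}~\\
Write $Q=q\rho$.
For each $z^n$, let $c(z^n)$ be a codeword maximizing $Q^{\otimes n}(z^n|\cdot)$.
By the definition of $\gamma$,
\[
\Pr(\tilde Z^n=z^n)=\frac{Q^{\otimes n}(z^n|c(z^n))}{N\gamma}
\]
is a probability distribution.
Put $\tilde U^n=c(\tilde Z^n)$.
Let $(\tilde U,\tilde Z)$ be an independently and uniformly chosen coordinate of $(\tilde U^n,\tilde Z^n)$, with law $\pi_n$.
Set $\tilde W=w(\tilde U)$ and $D_n=\msf D(p_{\tilde Z|\tilde U}\|Q|p_{\tilde U})$.
Directly from the definition of entropy,
\begin{equation}\label{eq:identity}
H(\tilde Z^n)=\log(N\gamma)-n\,\EE\log Q(\tilde Z|\tilde U)=\log(N\gamma)+nD_n+nH(\tilde Z|\tilde U).
\end{equation}
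On the other hand, let $v$ be any function on $\mcf U$, and put $\tilde V_i=v(\tilde U_i)$ and $\tilde V=v(\tilde U)$.
Since conditioning reduces entropy,
\begin{equation}\label{eq:subadd}
H(\tilde Z^n)\le H(\tilde V^n)+\sum_{i=1}^nH(\tilde Z_i|\tilde V_i)\le H(\tilde V^n)+nH(\tilde Z|\tilde V).
\end{equation}
As $H(\tilde Z|\tilde V)-H(\tilde Z|\tilde U)=I(\tilde U;\tilde Z|\tilde V)$, comparing~\eqref{eq:identity} with~\eqref{eq:subadd} gives
\[
-\frac1n\log\gamma\ge D_n+\frac{\log N-H(\tilde V^n)}{n}-I(\tilde U;\tilde Z|\tilde V).
\]
Take $v$ to be the identity, then $w$, then a constant.
In these three cases $H(\tilde V^n)$ is at most $\log N$, $nA+2$ and $0$.
Since $\log N\ge n(C-2\delta)$, we obtain
\begin{equation}\label{eq:F}
-\frac1n\log\gamma\ge F(\pi_n)-2\delta-\frac2n,
\qquad
F(\pi_n):=D_n+\max\bigl\{0,\;B-I(\tilde U;\tilde Z|\tilde W),\;C-I(\tilde U;\tilde Z)\bigr\}.
\end{equation}

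Every $\pi_n$ lies in the compact set of laws supported on $\{(u,z):Q(z|u)>0\}$, and $F$ is continuous on that set.
The law of $\tilde U$ is an average of the letter frequencies of typical words, so it tends to $p_U$.
Every limit point $\pi$ of $(\pi_n)$ thus has the form $p_U(u)\nu(z|u)$, and $F(\pi)=\msf L(\nu)\ge\Lmin$ by~\eqref{eq:L}.
Hence $\liminf_nF(\pi_n)\ge\Lmin$, and~\eqref{eq:F} proves the theorem.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tag}}\label{app:tag}

\subsubsection{Code construction}~\\
Identify $\mcf J$ with $\mcf M\times\mathbb Z_T$, where $|\mcf M|=N/T$, and let $\mcf K=\{1,\dots,R\}\times\mathbb Z_T$.
Fix public functions $h_1,\dots,h_R:\mcf M\to\mathbb Z_T$.
Given the message $m$ and the key $(\ell,s)$, Alice uses the keyless code to send the index
\[
(m,\;h_\ell(m)+s).
\]
Bob computes $d(y^n)=(m',b')$.
He outputs $m'$ if $b'=h_\ell(m')+s$, and $\mathbf{!}$ otherwise.

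\subsubsection{Message error analysis}~\\
For each $\ell$, the map from $(m,s)$ to the index is a bijection.
The transmitted index $J$ is therefore uniform and independent of $\ell$.
Bob outputs the right message whenever $d(Y^n)=J$, so $\varepsilon_{f,\varphi}\le\varepsilon_0$ for every choice of the functions $h_\ell$.

\subsubsection{Type I error analysis}~\\
Since $Z^n$ depends on the message and key only through $J$, the pair $(J,Z^n)$ is independent of $\ell$.
Its law is the law $p=p_{J,Z^n}$ of the keyless code, whatever the $h_\ell$ are.

An attack affects Bob only through the decoded index $j'=(m',b')$.
If $J=(m,b)$, the attack succeeds exactly when $m\ne m'$ and $b=b'+h_\ell(m)-h_\ell(m')$.
Therefore
\begin{equation}\label{eq:S}
\omega_{f,\varphi}\le\frac1R\sum_{z^n}\max_{j'}S(z^n,j'),
\qquad
S(z^n,j'):=\sum_{\ell=1}^R\sum_{m\ne m'}p\bigl((m,\,b'+h_\ell(m)-h_\ell(m')),\,z^n\bigr).
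\end{equation}

Choose all the values $h_\ell(m)$ independently and uniformly from $\mathbb Z_T$.
Fix $j'$ and a sequence $z^n$ with $p(z^n)>0$, and put $g=\max_jp(j,z^n)$.
The differences $h_\ell(m)-h_\ell(m')$, over all $\ell$ and $m\ne m'$, are independent and uniform, as one sees by conditioning on the values $h_\ell(m')$.
Thus $S(z^n,j')$ is a sum of independent terms in $[0,g]$, and its mean is at most $Rp(z^n)/T$.
Each term $\xi$ satisfies $\EE\,2^{\xi/g}\le1+\EE\xi/g\le e^{\EE\xi/g}$, because $2^x\le1+x$ on $[0,1]$.
Multiplying these bounds gives
\[
\EE\,2^{S(z^n,j')/g}\le e^{Rp(z^n)/(Tg)}.
\]
There are $N$ choices of $j'$, so Jensen's inequality yields
\[
\EE\max_{j'}S(z^n,j')\le g\log\sum_{j'}\EE\,2^{S(z^n,j')/g}\le g\log N+\frac{R\,p(z^n)}{T}\log e .
\]
Summed over $z^n$, the values $g$ add up to $\gamma$ and the values $p(z^n)$ add up to $1$.
By~\eqref{eq:S}, the mean of $\omega_{f,\varphi}$ is at most the right side of~\eqref{eq:tag}, so some choice of $h_1,\dots,h_R$ satisfies~\eqref{eq:tag}.
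\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $(r,\alpha,\kappa)$ be non-negative and satisfy~\eqref{eq:region}.
With $\delta=n^{-1/4}$, set
\[
T=\bigl\lceil2^{n(\alpha-2\delta)}\bigr\rceil,\qquad
N=T\bigl\lceil2^{n(C-2\delta)}/T\bigr\rceil,\qquad
R=\bigl\lceil2^{n(\kappa-\alpha)}\bigr\rceil .
\]
Since $\alpha\le C$, we have $T\le2^{n(C-2\delta)}+1$, so $N$ satisfies~\eqref{eq:N}.
Since $\alpha$, $C$ and $\kappa-\alpha$ are non-negative, they are the limits of $n^{-1}\log T$, $n^{-1}\log N$ and $n^{-1}\log R$, respectively.

Apply Theorem~\ref{thm:tag} to the codes of Theorem~\ref{thm:channel}.
The message rate tends to $C-\alpha\ge r$, the key rate tends to $\kappa$, and the message error tends to $0$.
Finally, $\log N=O(n)$ and $\Lmin+\kappa-\alpha\ge\alpha$, so
\[
\omega_{f,\varphi}\le2^{-n\alpha+o(n)}+2^{-n(\Lmin+\kappa-\alpha)+o(n)}\le2^{-n\alpha+o(n)}.
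\]
These are $(r-o(1),\,\alpha-o(1),\,\kappa+o(1),\,o(1),\,n)$-AA codes, and hence $(r,\alpha,\kappa)\in\mcf C_A(t,q,1)$.
\hfill$\blacksquare$

\end{document}
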